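# A complexity trichotomy for pessimistic possibilistic influence diagrams with binary variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garcia and Sabbadin proved that strategy optimisation in a *Possibilistic Influence Diagram* (PID) is PSPACE-complete under the pessimistic criterion. In this article we determine for which tables this holds when the variables are binary. We fix an arbitrary finite set of conditional possibility tables and utility tables on a finite scale, and leave the graph, the observations and the a priori distributions unrestricted. We show that the problem is then polynomial, coNP-complete or PSPACE-complete, and we give explicit conditions on the tables that decide which. Schaefer's dichotomy for quantified Boolean formulas with constants is the case where chance nodes have no parents. With parents the picture changes: conjunction tables with equality utilities are already PSPACE-complete, and some sets of tables are coNP-complete although the number of decisions is unbounded. Finally, we give algorithms for all the polynomial cases.

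*Keywords:* Decision theory; Possibility theory; Influence diagrams; Quantified constraints; Computational complexity

## 1. Introduction

Qualitative decision theory deals with problems in which plausibility and preference are known only on an ordinal scale. Dubois and Prade [7] proposed an optimistic and a pessimistic criterion for this setting. Garcia and Sabbadin [10] combined them with influence diagrams, and proved that strategy optimisation is NP-complete for the first criterion and PSPACE-complete for the second. Their PSPACE-hardness proof uses clauses as utilities and chance nodes without parents. It thus leaves open the role of the conditional tables, through which decisions act on the world and hidden variables are observed.

Several authors have studied restrictions of such problems. Pralet et al. [14,15] placed PID in a general algebraic framework and gave algorithms that exploit small width. Fargier et al. [8] considered explicit possibilistic decision trees. Restrictions of the graph have been studied for probabilistic diagrams [12] and for quantified Boolean formulas (QBF), which stay PSPACE-complete at bounded width [1].

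The work closest to ours restricts the relations instead. By the quantified form of Schaefer's theorem [17,5], QBF with constants over a finite set of relations is polynomial if the relations are all Horn, all dual Horn, all 2-CNF or all affine, and is PSPACE-complete otherwise. Related classifications concern quantified circuits [16] and three-element domains with constants [18]. Restricted universal quantifiers were proposed as a modelling tool in [2]. Chen [4] studied constraints guarded by arbitrary conditions on universal variables, with coNP upper bounds under bounded alternation. In all these models the existential player sees every earlier move. To our knowledge, no classification was known in which the adversary obeys its own set of tables and some of its moves are hidden.

This article gives that classification for binary variables and unrestricted a priori distributions. After recalling PID (Section 2), we introduce the relevant kinds of tables (Section 3). In Section 4 we state the trichotomy, prove its lower bounds and show that its list of cases is complete. Section 5 contains the algorithms that give the upper bounds.

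## 2. Possibilistic influence diagrams

### 2.1. The pessimistic criterion

Let $L$ be a finite totally ordered scale with extreme elements $0_L<1_L$ and order-reversing bijection $n$. A PID is a directed acyclic graph of chance, decision and utility nodes. All our variables take values in $\{0,1\}$. Each chance node has a conditional possibility table with values in $L$, normalised so that every assignment of the parents gives degree $1_L$ to some value. Each utility node has a table with values in $L$.

Decisions are taken in the order $D_1,\dots,D_p$. The chance variables are partitioned into $I_0,\dots,I_p$. The set $I_{j-1}$ is revealed just before $D_j$, and $I_p$ is never revealed. No variable of $I_t$ descends from a decision later than $D_t$. Nothing is forgotten: a strategy $\delta$ chooses $D_j$ from the *history before $D_j$*, that is, the values of $I_0\cup\dots\cup I_{j-1}$ and of the earlier decisions.

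For an assignment $x$ of the chance variables, let $\pi_\delta(x)$ and $\mu_\delta(x)$ be the minima of the possibility tables and of the utility tables when the decisions follow $\delta$. The pessimistic utility is
$$u_*(\delta)=\min_x\max\{n(\pi_\delta(x)),\mu_\delta(x)\}.$$

Fix a finite set $\Lambda$ of conditional tables and utility tables. In a *$\Lambda$-PID*, every chance node has an arbitrary normalised a priori distribution or a table from $\Lambda$, and every utility node has a table from $\Lambda$. As usual in constraint satisfaction, a variable may fill several arguments of a table.

**Definition 1** *(Pessimistic strategy optimisation, PSO($\Lambda$)).*
INSTANCE: A $\Lambda$-PID and a level $\alpha\in L$.
QUESTION: Is there a strategy $\delta$ with $u_*(\delta)\ge\alpha$?

This problem is in PSPACE [10, Proposition 2].

### 2.2. Cuts and games

A *gate* is a map $f$ from $\{0,1\}^k$ to the non-empty subsets of $\{0,1\}$. The elements of $f(a)$ are the *plausible* values at $a$. The three gates without inputs, $\{0\}$, $\{1\}$ and $\{0,1\}$, are the *priors*.

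Let $F$ be a set of gates and $\Gamma$ a set of relations. A *game* over $(F,\Gamma)$ is a diagram whose chance nodes carry priors or gates from $F$, and whose utility nodes are constraints from $\Gamma$. A *run* of a strategy is an assignment of all variables in which the decisions follow the strategy and every chance value is plausible. We say that the agent chooses the decisions and nature chooses the chance values. A strategy *wins* if all its runs satisfy all constraints. $\mathrm{Win}(F,\Gamma)$ is the problem of deciding whether a winning strategy exists.

For $\alpha>0_L$, replace each conditional table $\pi$ of $\Lambda$ by the gate $a\mapsto\{v:n(\pi(v|a))<\alpha\}$, and each utility table $\mu$ by the relation $\{a:\mu(a)\ge\alpha\}$. Call the result $(F_\alpha,\Gamma_\alpha)$.

**Proposition 1** *(Cuts).* *For each $\alpha>0_L$, PSO($\Lambda$) at level $\alpha$ is polynomially equivalent to $\mathrm{Win}(F_\alpha,\Gamma_\alpha)$.*

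**Proof.** Normalisation makes the value sets non-empty. We have $n(\pi_\delta(x))<\alpha$ exactly when every chance value is plausible, and $\mu_\delta(x)\ge\alpha$ exactly when every constraint holds. So $u_*(\delta)\ge\alpha$ if and only if $\delta$ wins. All three priors arise from distributions with values in $\{0_L,1_L\}$. □

We always fix a *causal order* of the variables. This is a linear order in which each chance variable follows its parents, and $D_j$ follows $D_{j-1}$ and $I_0\cup\dots\cup I_{j-1}$. Runs can be built along this order, and every initial part of a run can be completed.

## 3. Kinds of tables

### 3.1. Relations

Tuples are ordered coordinatewise. A *cube* is a relation defined by a conjunction of literals. We also use the following classes, each defined by conjunctions of the indicated constraints:

- $N_0$: negative clauses, so that $N_0$ is the class of down-sets;
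- $N_1$: negative clauses and positive unit clauses;
- $N_2$: these, and equalities $x=y$;
- $N_3$: these, and implications $x\to y$.

The empty and full relations belong to all classes. Horn relations are closed under $\wedge$, 2-CNF relations under majority, and relations of $N_3$ under $x\wedge(y\vee z)$. We write OR and NAND for the binary clauses $x\vee y$ and $\neg x\vee\neg y$.

### 3.2. Gates

For a gate $f$, put
$$S_v(f)=\{a:f(a)=\{v\}\},\qquad \operatorname{dom}f=S_0(f)\cup S_1(f),\qquad G(f)=\{(a,v):a\in S_v(f)\}.$$
Outside $\operatorname{dom}f$ the output is *free*: both values are plausible. A Boolean function is a gate with full domain.

Let $f^+(a)=\max f(a)$. This function is monotone exactly when $S_0(f)\in N_0$. The *top run* of a strategy is the run in which nature always plays $f^+$.

**Definition 2** *(Kinds of gates).* A gate $f$ is

- *one-sided* if $S_0(f)$ or $S_1(f)$ is empty;
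- *blind* if no tuple of $S_0(f)$ is comparable with a tuple of $S_1(f)$;
- a *choice gate* if $f(a)=\{l_1(a),\dots,l_m(a)\}$, where each *option* $l_i$ is a constant or a literal on an input.

A choice gate is *positive* if no option is a negated input. It is *wide* if it is neither one-sided nor a single literal.

Thus the options of a wide choice gate are literals on two or more distinct inputs, one for each. An important one-sided gate is the *leak* $\ell$, with $\ell(0)=\{0,1\}$ and $\ell(1)=\{1\}$. It models a cause that forces an effect which may also occur spontaneously.

A *minor* of a gate is obtained by identifying inputs and fixing inputs to constants. The *dual* of $(F,\Gamma)$ is obtained by exchanging 0 and 1 everywhere, and has the same complexity.

## 4. Complexity results

### 4.1. The classification

Consider the following conditions on $(F,\Gamma)$.

| | Every relation of $\Gamma$ is | Every gate $f$ of $F$ |
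|---|---|---|
| T0 | empty or full | is arbitrary |
| T1 | a cube | has cubes $S_0(f)$ and $S_1(f)$ |
| T2 | in $N_0$ | has $S_0(f)\in N_0$ |
| T3 | in $N_1$ | has $S_0(f)\in N_0$ and $S_1(f)\in N_1$ |
| T4 | affine | is an affine function or has empty domain |
| T5a | affine | has $G(f)$ affine, and is one-sided or a choice gate |
| T5b | affine | has $G(f)$ affine, and is blind or a positive choice gate |
| T6 | in $N_2$ | has $S_0(f)\in N_0$ and $S_1(f)\in N_2$, and is one-sided or a positive choice gate |
| T7 | Horn | has $\operatorname{dom}f\in N_0$, and equals one input or one constant throughout $\operatorname{dom}f$ |
| C1 | 2-CNF | is a choice gate |
| C2 | in $N_3$ | is a positive choice gate, or has $S_0(f)=\emptyset$ and $S_1(f)\in N_1$ |

**Theorem 1** *(Trichotomy).* *Let $F$ and $\Gamma$ be finite sets of Boolean gates and relations. The problem $\mathrm{Win}(F,\Gamma)$, in which all priors are allowed, has the following complexity.*

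1. *It is in P if $(F,\Gamma)$ or its dual satisfies one of T0–T7, or satisfies C1 or C2 and has no wide choice gate.*
2. *Otherwise, it is coNP-complete if $(F,\Gamma)$ or its dual satisfies C1 or C2.*
3. *In all other cases it is PSPACE-complete.*

Since $L$ is fixed and level $0_L$ is trivial, Proposition 1 gives the result for graded tables.

**Corollary 1.** *For every finite set $\Lambda$ of tables on binary variables, PSO($\Lambda$) is in P, coNP-complete or PSPACE-complete. Its case is the highest of the cases given by Theorem 1 for the cuts $(F_\alpha,\Gamma_\alpha)$, $\alpha>0_L$.*

For $F=\emptyset$, Theorem 1 is the quantified Schaefer theorem with constants. The next example shows how far the general case departs from it.

**Example 1.**

- The conjunction gate with equality constraints is PSPACE-complete, although all the relations involved are Horn.
- The leak with the constraint $x\wedge y\to z$ is PSPACE-complete. If the leak is replaced by its dual, the problem is polynomial by T7.
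- The choice gate $\{x,x'\}$ with implication constraints is coNP-complete. With equality constraints it is polynomial by T5a.

### 4.2. Definable gates and relations

Fix $(F,\Gamma)$. Let $F^*$ be the set of gates computed by acyclic networks of priors and gates of $F$, the value of a network being its set of plausible outputs. It is closed under minors and composition.

A *gadget* is a game with additional parentless *input* variables whose values are known from the start. It defines the relation formed by the input values for which the agent can win. Let $\Delta$ be the set of relations so defined. Clearly $\Gamma\subseteq\Delta$.

**Proposition 2** *(Use of gadgets).* *Gates of $F^*$ and relations of $\Delta$ can be used in gadgets without enlarging $\Delta$. Finitely many of them can be used in games, up to a polynomial reduction to $\mathrm{Win}(F,\Gamma)$.*

**Proof.** A gate of $F^*$ is replaced by its network, whose internal nodes are never revealed.

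To replace constraints from $\Delta$, reveal all the original variables after the last original decision. Then play one gadget for each constraint, one after another, with the scope of the constraint as input and with fresh internal variables. A winning strategy of the original game extends to the new one.

Conversely, take a winning strategy of the new game and a run of its original part. For a given gadget, also fix the plays in the earlier gadgets. The strategy then induces a winning strategy in this gadget, so the corresponding constraint holds. □

Consequently, $\Delta$ is closed under conjunction, existential quantification, substitution of variables and constants, and the operation
$$R(z,y)\ \longmapsto\ \forall y\in f(a)\ R(z,y),\qquad f\in F^*. \tag{1}$$
For example, (1) turns the unit relation $y=v$ into $S_v(f)$, and equality into $G(f)$.

A *switch* is a binary gate $s(h,c)$ such that $s(0,c)\cap s(1,c)=\emptyset$ for exactly one value of $c$, called its *transparent* value. For instance, conjunction is a switch with transparent value 1.

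**Proposition 3** *(Switches).* *Suppose that $\Delta$ contains equality and $F^*$ contains a switch with transparent value $v$. Then $\Delta$ contains $(c_1=v)\vee(c_2=v)\vee(c_3=v)$. If also $\ell\in F^*$, then $\Delta$ contains $x\vee(c_1=v)\vee(c_2=v)$.*

**Proof.** Let $h$ be hidden and free. Reveal $o_i\in s(h,c_i)$ for each $i$, and then require a decision to equal $h$. If some $c_i=v$, then $o_i$ determines $h$. Otherwise both values of $h$ can give the same observations. For the second relation, use two observations and take $h\in\ell(x)$. □

**Proposition 4** *(Absence of switches).* *Suppose that $F^*$ contains no switch.*

1. *If $F^*$ contains $\oplus$, every gate of $F$ is an affine function or has empty domain.*
2. *If it contains negation but not $\oplus$, every gate of $F$ is one-sided or a choice gate.*
3. *If it does not contain negation, every gate of $F$ is blind or a positive choice gate.*

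**Proof.** Let $f\in F^*$ and let $I$ be a non-empty set of its inputs. Whether $f(0_I,c)$ and $f(1_I,c)$ are disjoint does not depend on the other inputs $c$. Otherwise two adjacent values of $c$ would give a switch.

1) If $\operatorname{dom}f$ is neither empty nor full, $f$ has a unary minor $g$ that is free at exactly one input. Then $h\oplus g(c)$ is a switch. If the domain is full, flipping a given input changes the value always or never, so $f$ is affine.

2) and 3) In both cases $F^*$ contains neither $\oplus$ nor its negation. Suppose that $f\in F^*$ is not blind. Choose comparable tuples in $S_0(f)$ and $S_1(f)$ that differ on a smallest set $I$. For every $c$, the sets $f(0_I,c)$ and $f(1_I,c)$ are then different singletons. They do not depend on $c$, since otherwise $\oplus$ or its negation would be a minor.

A tuple $(u,c)$ with $u$ non-constant on $I$ is comparable with both $(0_I,c)$ and $(1_I,c)$. By minimality of $I$ it lies outside $\operatorname{dom}f$. So $f$ is the choice gate with options $x_i$, $i\in I$, or with options $\neg x_i$, $i\in I$.

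The second form has negation as a minor, which proves 3. If negation is available, a gate that is not one-sided becomes non-blind after negating suitable inputs, which proves 2. □

**Proposition 5** *(Gates defined by cubes).* *Suppose that $\Delta$ contains all 2-CNF relations. If $S_0(f)$ and $S_1(f)$ are cubes and $f\in F$ is not a choice gate, then $z_1\vee z_2\vee z_3\in\Delta$.*

**Proof.** If one cube is empty, $f$ is a choice gate with a constant option. So both are non-empty. Let $J$ be the set of coordinates that they fix to opposite values. It is non-empty because the cubes are disjoint.

If neither cube fixed a coordinate outside $J$, $f$ would be a choice gate. Hence the coordinates outside $J$ have a setting $c^1$ compatible with both cubes, and a setting $c^0$ incompatible with at least one.

Let $w$ be hidden and free. Feed $w$ into the coordinates of $J$ where $S_1(f)$ requires 1. If these are all of $J$, put $\lambda=w$. Otherwise $f$ has a unary minor $g$ with $g(0)=\{1\}$ and $0\in g(1)$. In that case feed a hidden $y\in g(w)$ into the remaining coordinates of $J$, and put $\lambda=\neg y$.

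In both cases, $\lambda$ can be true, and then the inputs in $J$ match $S_1(f)$. When $w=0$ they match $S_0(f)$.

Take three copies of $f$ with these inputs in $J$. The other inputs of copy $i$ are decisions, forced by 2-clauses to equal $c^{z_i}$. Reveal the outputs $o_1,o_2,o_3$, and add a decision $e$ with constraints $\lambda\to e$ and $e\to w$.

If $z_i=1$, the agent wins by playing $e=o_i$. If all $z_i=0$, each output has a value that is always plausible. A run with $\lambda$ true and a run with $w=0$ can then give the same observations, and the agent loses. □

### 4.3. Two lower bounds

**Proposition 6** *(Horn constraints with a leak).* *If $\Delta$ contains all Horn relations and $\ell\in F^*$, then $\mathrm{Win}(F,\Gamma)$ is PSPACE-hard.*

**Proof.** Let $Q_1u_1\dots Q_mu_m\,\varphi$ be a QBF with $\varphi$ in 3-CNF. In round $i$, the agent chooses $a_i^0,a_i^1$. Nature then chooses $y_i^b\in\ell(a_i^b)$ for $b=0,1$, and these are revealed. Say that value $b$ is *offered* if $a_i^b=0$ and *taken* if $y_i^b=0$. Only an offered value can be taken.

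Put $y_0^0=y_0^1=0$. For all $b,c\in\{0,1\}$, impose the Horn clauses
$$a_i^0\wedge a_i^1\to y_{i-1}^b\quad(Q_i=\exists),\qquad\qquad a_i^c\to y_{i-1}^b\quad(Q_i=\forall).$$
They say that if a value was taken in round $i-1$, the agent must offer at least one value in an existential round, and both values in a universal round.

View a clause $C$ of $\varphi$ as the set of pairs $(i,c)$ such that $u_i=c$ is one of its literals. For each $C$ and each $b$, impose
$$\bigwedge_{(i,c)\in C}y_i^c\to y_m^b .$$
So if a value is taken in round $m$, some literal of $C$ must have been taken.

Suppose that the QBF is true. As long as nature takes a value in every round, the agent reads the least taken value as $u_i$. It offers both values in universal rounds, and the value given by a winning QBF strategy in existential rounds. After a round in which nothing is taken, it never offers anything again. All constraints hold.

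Suppose that the QBF is false. Nature takes exactly one offered value in each round, following a falsifying strategy in universal rounds. Either the agent fails to make a required offer, or a clause of $\varphi$ ends with no literal taken. □

The next reduction adapts the problem of paths avoiding forbidden pairs [9].

**Proposition 7** *(Wide choice gates).* *If $\Delta$ contains implication and $F$ contains a wide choice gate, then $\mathrm{Win}(F,\Gamma)$ is coNP-hard.*

**Proof.** Identifying inputs shows that $F^*$ contains a gate $\{x,\varepsilon x'\}$, where $\varepsilon$ is the identity or negation. (If all options are negated, negation belongs to $F^*$ and can be applied to the inputs.)

Take a 3-CNF formula with $s$ clauses. Let $m_0$ be free. For each occurrence of a literal in clause $i$, create nodes $q$ and $q^*$ with
$$q\in\{m_{i-1},0\},\qquad \varepsilon q^*\in\{0,q\}.$$
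Both gates are minors of $\{x,\varepsilon x'\}$. By chaining that gate, create
$$m_i\in\{0,\varepsilon q_1^*,\varepsilon q_2^*,\varepsilon q_3^*\},$$
where $q_1,q_2,q_3$ are the occurrences in clause $i$. For every pair $q,r$ of occurrences of opposite literals, create $o_{qr}\in\{q,\varepsilon r^*\}$. Reveal only the $o_{qr}$, and add a decision $e$ with constraints $m_s\to e$ and $e\to m_0$.

If $m_0=0$, all observations are 0. Thus the agent loses exactly when some run has $m_s=1$ and all observations 0.

In such a run, every clause has an occurrence with $q=\varepsilon q^*=1$, and no two of these are opposite. So the formula is satisfiable. Conversely, given a satisfying assignment, choose one true occurrence per clause. Set $q=\varepsilon q^*=1$ for the chosen occurrences and $q=\varepsilon q^*=0$ for the others. All $m_i$ can then be 1 and all observations 0. □

### 4.4. Completeness of the list

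We use the following consequence of Post's classification [13], in the description by clauses given in [6].

**Fact.** *Let a set of Boolean relations contain equality and both unit relations, and be closed under conjunction, existential quantification and substitution of variables. Up to duality, one of the following holds:*

- *(a) it contains all relations;*
- *(b) all its relations are affine;*
- *(c) it is the set of 2-CNF relations;*
- *(d) it is the set of Horn relations;*
- *(e) it is contained in $N_3$ and contains implication;*
- *(f) it is contained in $N_2$ and contains NAND.*

**Proposition 8** *(Case analysis).* *Up to duality, at least one of the following holds: $(F,\Gamma)$ satisfies one of T0–T7; it satisfies C1 or C2 and $\Delta$ contains implication; $\mathrm{Win}(F,\Gamma)$ is PSPACE-hard.*

**Proof.** We begin with an observation.

(†) If all relations of $\Delta$ are closed under $\wedge$, and $\Delta$ contains NAND or implication, then every $S_0(f)$ is a down-set.

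Indeed, by (1), $\Delta$ contains $(a\in S_0)\vee(b\in S_0)$ or $(a\in S_0)\vee z$. Let $a\in S_0$ and $b\le a$. Take the meet of $(a,b)$ and $(b,a)$ in the first case, and of $(a,0)$ and $(b,1)$ in the second. This gives $b\in S_0$.

*1) $\Delta$ lacks a unit relation.* By duality, assume that it lacks $\{1\}$. Then all its relations are down-sets, since otherwise fixing all coordinates but one would give $\{1\}$. If it also lacks $\{0\}$, they are up-sets too, and T0 holds. Otherwise $S_0(f)\in\Delta$ for all $f$, and T2 holds.

*2) $\Delta$ contains both unit relations but not equality.* Then it contains all $S_v(f)$. It contains neither implication nor $\ne$, and not both OR and NAND, since each of these would define equality. By duality, assume that OR is absent. Let $R\in\Delta$.

For $a,b\in R$, substitute $x$ on the coordinates where $a>b$, substitute $y$ where $a<b$, and keep the common values elsewhere. The resulting relation contains $10$ and $01$. It is neither OR nor $\ne$, so it contains $00$. Hence $a\wedge b\in R$.

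For $a\le b\le c$ with $a,c\in R$, substitute $x$ where $a<b$ and $y$ where $b<c$. The resulting relation contains $00$ and $11$. It is neither equality nor an implication, so $b\in R$. We call this property *convexity*.

A non-empty convex relation closed under $\wedge$ consists of the tuples above its least element that lie in its downward closure. Thus $R\in N_1$. If NAND is absent as well, $R$ is also closed under $\vee$, hence is a cube, and T1 holds. If NAND is present, (†) gives T3.

*3) $\Delta$ contains equality.* Then it contains both unit relations and all $S_v(f)$ and $G(f)$, and the Fact applies.

In case (a), the reduction from QBF of [10] gives PSPACE-hardness.

In case (b), Proposition 3 excludes switches, since a clause on three variables is not affine. Proposition 4 gives T4, T5a or T5b.

In case (c), the relation $(a\in S_v)\vee z$ belongs to $\Delta$ by (1). Apply majority to $(a,0),(b,0),(c,1)$, where $a,b\in S_v$ and $c$ is arbitrary. This shows that $S_v$ contains the subcube spanned by any two of its points, so it is a cube. A clause on three variables is not 2-CNF, so Proposition 5 gives C1.

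In cases (d), (e) and (f), all relations of $\Delta$ are Horn and (†) applies. By Proposition 3, no switch has transparent value 1.

Suppose first that $\ell\notin F^*$. Then each $\operatorname{dom}f$ is a down-set, because a free tuple below a tuple of $S_1(f)$ would give the minor $\ell$. If $S_1(f)=\emptyset$, then $f$ is 0 on its domain. Otherwise $S_1(f)$ has a least element $m$. Since $S_0(f)$ is a down-set, a tuple $a$ of the domain has value 1 exactly when $a\ge m$. If $m$ had two ones, fixing its other coordinates would give the conjunction gate, a forbidden switch. So $f$ is constant or equals one input on its domain, and T7 holds.

Suppose now that $\ell\in F^*$. In case (d), Proposition 6 applies. In cases (e) and (f) we have $\Delta\subseteq N_3$. The clause $x\vee\neg c_1\vee\neg c_2$ is not in $N_3$, because $111\wedge(010\vee001)=011$. By Proposition 3 there is therefore no switch at all. Negation is not in $F^*$, since $\ne$ is not Horn.

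By Proposition 4, every gate is blind or a positive choice gate. A blind gate is one-sided here, because a non-empty $S_0(f)$ contains the zero tuple. In case (f) this gives T6.

In case (e), $\Delta$ contains $(a\in S_0)\vee z$ and $(a\in S_1)\vee\neg z$. For $a,b\in S_0$, the first of these contains
$$(a\vee b,1)\wedge\big((a,0)\vee(b,0)\big)=(a\vee b,0).$$
So $S_0$ is a down-set closed under $\vee$, and a gate with $S_1=\emptyset$ is a positive choice gate. For $a\le b\le c$ with $a,c\in S_1$, the second relation contains
$$(c,1)\wedge\big((a,1)\vee(b,0)\big)=(b,1).$$
So $S_1$ is convex. Being Horn, it lies in $N_1$. Hence C2 holds. □

**Proof of Theorem 1.** Section 5 proves part 1, and proves membership in coNP under C1 and C2. Suppose that part 1 does not apply. By Proposition 8, either the problem is PSPACE-hard, or C1 or C2 holds up to duality with implication in $\Delta$. In the latter case $F$ has a wide choice gate, and Proposition 7 applies. So the problem is always coNP-hard, and it is PSPACE-hard when neither C1 nor C2 holds up to duality. Membership in PSPACE is from [10]. □

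## 5. Algorithms

We write all constraints as clauses or linear equations.

Suppose that the gate of $Y$, as a function of its distinct parents, is a single literal or a constant. Then $Y$ can be deleted and replaced everywhere by that literal or constant. If the literal is on a chance variable $X$, we reveal $X$ at the earlier of the times at which $X$ and $Y$ were revealed. This changes neither the runs nor the agent's information. Doing so along the causal order gives a *simplified* game.

Conditions T5a–T7, C1 and C2 are preserved by these substitutions. Indeed, all of them are preserved by substituting variables and constants. A negated variable can arise only under T5a and C1, which are preserved by negation too.

### 5.1. Propagation of unit constraints

**Proposition 9.** *Under T0, T1, T2 or T3, $\mathrm{Win}(F,\Gamma)$ is in P.*

**Proof.** Under T0, the agent wins exactly when no empty relation is used.

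A constraint $Y=v$ on a chance variable with gate $f$ can be replaced by the constraint that its parents lie in $S_v(f)$. This does not change the winning strategies, because nature can play any plausible value.

Under T1, make these replacements in reverse causal order. Only constraints on decisions remain, and we test their consistency.

Under T3, do the same for positive unit clauses only. As under T2, we are left with negative clauses and with positive unit clauses on decisions. Let $\delta_0$ set a decision to 1 only when a unit clause requires it. The functions $f^+$ are monotone. So every run of $\delta_0$ is below its top run, which is below the top run of any winning strategy. It suffices to test the negative clauses on the top run of $\delta_0$. □

### 5.2. Gaussian elimination

**Proposition 10.** *Under T4, T5a, T5b or T6, $\mathrm{Win}(F,\Gamma)$ is in P.*

**Proof.** *1) T4.* Let $r$ be the vector of chance variables whose gates have empty domain. Each chance variable is a linear form in $r$ plus an affine form in its decision ancestors. By induction on $j$, two values of $r$ give the same history before $D_j$ exactly when they agree on the linear forms of $I_0\cup\dots\cup I_{j-1}$. Choose a basis of linear forms that successively extends bases of these spans. In the new coordinates the game is a quantified system of linear equations, which Gaussian elimination decides.

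*2) T5a and T5b.* Simplify the game. Each gate is now blind, or is a choice gate other than a single literal. In both cases $f(a)\cap f(b)\ne\emptyset$ whenever $a$ and $b$ differ in one parent. This has the following consequence.

(‡) If $Y\in I_t$ is free in some run of a strategy, that strategy has two runs that differ in $Y$ and agree on all other variables before $D_{t+1}$ in the causal order (on all other variables if $t=p$).

To see this, copy the run up to $Y$, give $Y$ its two values, and give each later chance variable a value plausible in both runs. The decisions $D_1,\dots,D_t$ agree because they do not see $Y$.

Since $G(f)$ is affine, $\operatorname{dom}f$ is affine, and $f$ agrees on it with an affine function $\phi_f$. The algorithm maintains a set of *marked* chance variables, initially empty. The invariant is that a marked variable is never free in a run of a winning strategy.

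Form a system $E$ from the constraints and from the conditions that the parents of each marked variable lie in the domain of its gate. Substitute $\phi_f$ for each marked variable, in reverse causal order. Every run of a winning strategy satisfies $E$. Conversely, in any run satisfying $E$, induction along the causal order shows that each marked variable equals its $\phi_f$. So such a run satisfies the constraints.

Order the variables as $I_0,D_1,I_1,\dots,D_p,I_p$, and put $E$ in a form where the equations have distinct last variables. There are three cases.

- If $E$ is inconsistent, reject.
- If all last variables are decisions, the agent wins by solving each equation when its last variable is played.
- Otherwise some equation ends in an unmarked $Y\in I_t$. The two runs of (‡) could not both satisfy it. So $Y$ is never free under a winning strategy, and we mark it and repeat.

Each repetition marks a new variable.

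*3) T6.* After simplification (‡) still holds. Every domain is in $N_2$, and $\phi_f$ can be taken to be a constant or an input. Apply the same algorithm to the equalities and positive unit clauses of $E$, carrying the negative clauses along.

When it stops without rejecting, each equation can be written so as to equate a decision with a constant or an earlier variable. Let $\delta_0$ obey these equations and set all other decisions to 0. By monotonicity, every run of $\delta_0$ is below its top run, which is below the top run of any winning strategy. So the agent can win exactly when the top run of $\delta_0$ satisfies the negative clauses of $E$. □

### 5.3. Horn constraints

For quantified Horn formulas it is enough to consider plays in which one universal variable is 0 [11,3]. We extend this idea to observations that depend on decisions.

**Proposition 11.** *Under T7, $\mathrm{Win}(F,\Gamma)$ is in P.*

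**Proof.** Let the gate $f_Y$ of $Y$ equal $\tau_Y$, a parent or a constant, on its domain $B_Y$. Each $f_Y^+$ is monotone.

Call an assignment of all variables *plausible* if every chance value is plausible, the decisions being arbitrary. The condition at $Y$ says that the parents are outside the down-set $B_Y$ or that $Y=\tau_Y$. This is dual Horn, so plausible assignments are closed under $\vee$. Let $\mathrm{Top}(c)$ be the greatest plausible assignment below $c$, or the zero vector if there is none. It is monotone in $c$ and computable in polynomial time.

Call a strategy *weakly winning* if all its runs satisfy the clauses that have a positive literal, and its top run satisfies the negative clauses. The algorithm will establish either that no weakly winning strategy exists or that a winning one exists. This decides the problem.

Let $\mathcal C$ be the set of clauses whose positive literal is a decision. Let $t$ be the least vector that satisfies $\mathcal C$ and has $t_U\ge f_U^+(t)$ for all chance variables $U$. It is below the top run of every weakly winning strategy. If it violates a negative clause, reject.

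For each chance variable $Y$, compute the least family of vectors $x^Y,x^{Y,1},\dots,x^{Y,p}$ such that:

- (i) $x^Y_U\ge f_U^+(x^Y)$ for each chance variable $U\ne Y$;
- (ii) $x^{Y,j}$ and $x^Y$ agree on $D_1,\dots,D_j$;
- (iii) $x^{Y,j}$ satisfies $\mathcal C$;
- (iv) $x^{Y,j}\ge\mathrm{Top}(c^{Y,j})$, where $c^{Y,j}$ equals $x^{Y,j}$ on decisions, equals $x^Y$ on $I_0\cup\dots\cup I_{j-1}$, and is 1 elsewhere.

These are monotone closure conditions, so iteration finds the least family in polynomial time. Call $Y$ *critical* if some clause $\beta\to Y$ has its body $\beta$ true at $x^Y$.

*1) Some $Y$ is critical.* We claim that $Y$ is not free in the top run of any weakly winning strategy $\delta$.

Suppose it is. Let $\rho$ be the run of $\delta$ in which nature plays 0 at $Y$ and $f^+$ elsewhere. Define a run $\rho^j$ as follows. Before $D_j$, it is the join of all initial parts of runs with the same history before $D_j$ as $\rho$. This join is again such an initial part. After $D_j$, nature plays $f^+$.

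The family $(\rho,\rho^1,\dots,\rho^p)$ satisfies (i)–(iii). For (iv), let $z$ be plausible and below the corresponding vector $c^{Y,j}$. Then $z\vee\rho^j$ is plausible and has the same history before $D_j$ as $\rho^j$. So $z\le\rho^j$ before $D_j$, and monotonicity of $f^+$ extends this to all variables.

Hence $x^Y\le\rho$. The run $\rho$ therefore violates $\beta\to Y$, which proves the claim.

Now add the negative clauses defining $B_Y$, replace the gate of $Y$ by $\tau_Y$, and delete $Y$ by substitution. By the claim, a weakly winning strategy remains weakly winning: it has fewer runs and the same top run. A winning strategy of the new game wins the old one, since $Y$ is never free in its runs. We restart with one chance variable fewer.

*2) No variable is critical.* Call $(Y,j)$ *active* if the history before $D_j$ is coordinatewise at most $x^Y$. Let the agent play for $D_k$ the minimum of its values in $t$ and in all $x^{Y,j}$ with $(Y,j)$ active and $j\le k$. Let $z$ be a run of this strategy.

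By induction $z\le t$, so the negative clauses hold.

If $(Y,j)$ is active, then $z\le c^{Y,j}$, by (ii) and the definition of the strategy. So $z\le x^{Y,j}$ by (iv). If the body of a clause $\beta\to D_k$ is true at $z$, it is thus true at every vector used to choose $D_k$. All these vectors satisfy $\mathcal C$, so $D_k=1$.

Finally, suppose that $z_Y=0$. Then $z\le x^Y$, by induction along the causal order. At a chance variable other than $Y$, use (i). At $D_j$, the pair $(Y,j)$ is active, and (ii) applies. Since $Y$ is not critical, every clause $\beta\to Y$ has a false body at $z$. So the strategy wins. □

### 5.4. Variable elimination for choice gates

Assume C1. Number the variables along the causal order, and treat the constants $\top,\bot$ as literals at position 0. If $Y$ has options $l_1,\dots,l_m$, the *supports* of the literal $Y$ are the $l_i$, and those of $\neg Y$ are the $\neg l_i$. A value of $Y$ is plausible exactly when the literal it makes true has a true support.

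A *nogood* is a pair of literals that must not both be true. We write the constraints as nogoods, replace $(\lambda,\lambda)$ by $(\lambda,\top)$, and discard pairs that contain $\bot$ or opposite literals. Variables are eliminated from last to first, in the manner of resolution.

If the last variable is a chance variable, replace each nogood $(\lambda,\kappa)$ with $\lambda$ on that variable by the nogoods $(s,\kappa)$, for all supports $s$ of $\lambda$. This preserves the winning strategies.

Suppose that the last variable is a decision $D$, and let $H$ be the set of variables revealed before it. A strategy for the earlier decisions extends to a winning one exactly when it respects the nogoods not involving $D$ and, for all nogoods $(\lambda,\neg D)$ and $(D,\lambda')$:

(∗) no two of its runs agree on $H$ and make $\lambda$ true in the first and $\lambda'$ true in the second.

The main step is to express (∗) by nogoods again. A *path* is a sequence of literals, possibly a single one, each of which supports the next.

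**Definition 3** *(Fork).* A *fork from $(\nu,\nu')$ to $(\lambda,\lambda')$* consists of a position $k$, a set $Z$ of literals on chance variables outside $H$ and after position $k$, and two paths, such that:

1. $\nu$ and $\nu'$ are at positions at most $k$;
2. the first path goes from $\nu$ to $\lambda$, and its literals after $\nu$ belong to $Z$;
3. the second path goes from $\nu'$ to $\lambda'$, and the negations of its literals after $\nu'$ belong to $Z$;
4. every literal on a remaining chance variable whose supports all belong to $Z$ belongs to $Z$.

A fork does not depend on the strategy, and it can be checked in polynomial time.

**Proposition 12** *(From two runs to one).* *A strategy violates (∗) if and only if one of its runs makes $\nu$ and $\nu'$ true, for some fork from $(\nu,\nu')$ to $(\lambda,\lambda')$.*

**Proof.** *1) If.* Copy the run twice up to position $k$. We extend the two copies together, keeping the invariant that every literal true in the first and false in the second belongs to $Z$. The copies then agree on $H$, and hence on all decisions.

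Make each literal of the first path true in the first copy, and each literal of the second path true in the second copy. This is possible because the preceding literal is a true support. For a variable on only one path, choose any plausible value in the other copy. Items 2 and 3 give the invariant at these variables.

At any other chance variable, choose a common plausible value if there is one. If there is none, one of its literals has all its supports true in the first copy and false in the second. These supports are in $Z$, so item 4 gives the invariant. The resulting runs violate (∗).

*2) Only if.* Let $\rho,\rho'$ violate (∗), and let $Z_0$ be the set of literals true in $\rho$ and false in $\rho'$. These literals are on chance variables outside $H$, and $Z_0$ has property 4.

Starting from $\lambda$, follow supports true in $\rho$ backwards until a literal $\eta\notin Z_0$ is reached. Starting from $\lambda'$, follow supports true in $\rho'$ backwards until a literal $\eta'$ with $\neg\eta'\notin Z_0$ is reached. Both $\eta$ and $\eta'$ are true in both runs.

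Let $k$ be the larger of their positions. On each path, take the last literal at a position at most $k$, and call these $\nu$ and $\nu'$. With $Z_0$ restricted to positions after $k$, we obtain a fork.

If $k$ is the position of $\eta$, then $\nu=\eta$, and both $\nu$ and $\nu'$ are true in $\rho'$. Otherwise $\nu'=\eta'$, and both are true in $\rho$. □

**Proposition 13.** *Under C1, $\mathrm{Win}(F,\Gamma)$ is in coNP. It is in P if $F$ has no wide choice gate.*

**Proof.** Eliminate $D$ by replacing the nogoods that involve it with all pairs $(\nu,\nu')$ given by forks. By Proposition 12, the existence of a winning strategy is preserved. When no variable remains, the agent loses exactly when $(\top,\top)$ has been derived.

Each stage has quadratically many possible nogoods, and each comes from at most two nogoods of the previous stage. A derivation of $(\top,\top)$, together with its forks, is therefore a polynomial certificate that the agent loses.

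If there is no wide choice gate, simplify the game first. All gates are then one-sided, and each can be written with a constant option. Item 4 becomes vacuous, since constants are not in $Z$. For each $k$ we may take $Z$ as large as allowed, and finding forks reduces to two reachability tests. □

### 5.5. Adding negative conditions

**Proposition 14.** *Under C2, $\mathrm{Win}(F,\Gamma)$ is in coNP. It is in P if $F$ has no wide choice gate.*

**Proof.** Simplify the game. A gate that is not a positive choice gate has $S_0=\emptyset$, and its set $S_1$ is defined by $x_1\wedge\dots\wedge x_m$ together with a down-set $B$. Replace it by the choice gate $\{1,x_1,\dots,x_m,g\}$. Here $g$ is a new hidden variable, called a *guard*, which is 1 on $B$ and free elsewhere.

Let $\Theta_g$ be the monotone condition that the parents of $g$ are outside $B$. We treat it as a literal at the position just before $g$. The only support of $g$ is $\top$, and the only support of $\neg g$ is $\Theta_g$.

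Set the negative clauses aside. Write the other constraints as nogoods $(\lambda,\lambda')$, where $\lambda$ is a variable or $\top$ and $\lambda'$ is a negated variable. Apply the elimination of Section 5.4. It produces nogoods of the same form, and nogoods whose second member is $\top$ or some $\Theta_g$. The latter define down-sets. We set them aside with the negative clauses and do not process them further.

Part 1 of the proof of Proposition 12 remains valid, since a guard outside the paths can take the common value 1. So every derived nogood holds in all runs of every winning strategy.

In part 2, the second path may now stop at $\eta'=\Theta_g$, which is true in $\rho'$ but perhaps not in $\rho$. This matters only when $\eta'$ is later than $\eta$. In that case the construction gives a fork from a pair $(\nu,\Theta_g)$, with $\nu$ true in $\rho$ and $\Theta_g$ true in $\rho'$. This nogood is set aside, and every vector above both $\rho$ and $\rho'$ violates it.

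Define a vector $W$ along the causal order. A chance variable takes the value $f^+(W)$. A decision $D$ is 1 exactly when some nogood $(\lambda,\neg D)$ present at its elimination has $\lambda$ true at $W$. By monotonicity, $W$ is below the top run of every winning strategy. So the agent loses if $W$ violates a condition that was set aside.

Suppose that $W$ violates none. Let the agent play $D=1$ exactly when, for some such nogood $(\lambda,\neg D)$, the literal $\lambda$ is true in an initial part of a run with the current history. By induction, all runs of this strategy are below $W$. They therefore satisfy every condition that was set aside.

We show that they satisfy all other nogoods, going through the stages of the elimination in reverse. At the final stage there are none. At a chance variable, the claim follows from the definition of supports. At a decision $D$, the nogoods $(\lambda,\neg D)$ hold by construction. A violation of a nogood $(D,\lambda')$ would give a violation of (∗). This would in turn give a run that violates a derived nogood, or a set-aside condition violated by $W$. Both are impossible, so the strategy wins.

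To certify that the agent loses, list derived nogoods with their derivations and forks, compute $W$ from the listed ones, and exhibit a violated negative clause or listed set-aside nogood. An incomplete list can only lower $W$, so the certificate is sound. The complete list provides one whenever the agent loses. Without wide choice gates, item 4 is again vacuous, and the complete list is computable in polynomial time. □

## 6. Concluding remarks and perspectives

In this article we have classified pessimistic strategy optimisation for every finite set of tables on binary variables, with unrestricted a priori distributions. The PSPACE-completeness result of [10] holds for every such set with a cut outside the conditions of Section 4.1 and their duals. For the remaining sets the problem is polynomial or coNP-complete.

The classification also qualifies the view that the optimistic criterion is the easier one. Take the choice gate $\{x,x'\}$ and the two unit constraints. The pessimistic problem is polynomial by T1. The optimistic problem asks for one plausible assignment that satisfies the constraints. By chaining gates it expresses positive and negative clauses of length three, so it is NP-complete [17].

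Two restrictions remain. Our proofs use the deterministic priors to fix inputs, and we have not classified the problem when some priors are forbidden. They also rely on Post's classification, so an extension to variables with more than two values will need other tools.
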